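# Misspecified $Q$-Learning with Sparse Linear Features: The Sharp Exponent of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Yang and Wang (2025) studied reinforcement learning when, at each of $H$ levels, the optimal $Q$-function is within $\epsilon$ of a $k$-sparse linear function of $d$ features. For constant $k$, they find a policy with suboptimality $2H\epsilon+\alpha$ from $\widetilde O(H^{k+5}d^k/\alpha^{k+2})$ samples, and they ask for a better dependence on $H$. We reach the same suboptimality with a smaller dependence on each of $d$, $H$ and $1/\alpha$. For $\alpha\ge H\epsilon$, our algorithm uses
$$\widetilde O\Big(H^{(k+5)/2}\big(d^{k-1/2}/\alpha^2+d^k/\alpha\big)\Big)$$
samples. We also show that for small $\alpha$ and a horizon at least polylogarithmic in $d$, every algorithm needs $\widetilde\Omega(H^2d^{k-1/2}/\alpha^2)$ samples, even when $\epsilon=0$. At high accuracy, the optimal exponent of $d$ is therefore $k-1/2$, and that of $1/\alpha$ is $2$. For $k=1$, our bounds also match in $H$.

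## 1 Introduction

Reinforcement learning (RL) in a large state space relies on features that describe the value function, and such descriptions are rarely exact. Linear features alone do not make learning efficient. Exponentially many samples can be necessary when the optimal $Q$-function is nearly linear (Du et al., 2020), and even when it is exactly linear (Weisz et al., 2021).

Sparsity removes this obstacle. Dong and Yang (2023) proved that misspecified linear bandits with constant sparsity $k$ are learnable from polynomially many samples. Du, Yang and Wang (2025) extended this to RL, with a suboptimality of order $H\epsilon$ that they showed to be nearly unavoidable. Their algorithm pays for a separate statistical test of every point in a net of the sparse vectors. Their lower bounds concern $d=k=1$, so they do not tell us whether this cost is necessary.

> *How many samples are needed to reach suboptimality $2H\epsilon+\alpha$, as a function of the dimension $d$ and the accuracy $\alpha$?*

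We answer this question at high accuracy, for every constant $k$.

### 1.1 Our Contributions

**The Assumption.** We work in the model of Du, Yang and Wang (2025). The learner knows $k$, $\epsilon$ and a feature map $\phi$ with values in $\mathbb R^d$ and $\|\phi(s,a)\|_2\le1$.

**Assumption 1.1.** For each level $h$, there is a unit vector $\theta_h^*\in\mathbb R^d$ with at most $k$ nonzero entries such that $|\langle\phi(s,a),\theta_h^*\rangle-Q^*(s,a)|\le\epsilon$ for every state $s$ at level $h$ and every action $a$.

Total rewards lie in $[0,1]$, so we consider only $\alpha>0$ with $2H\epsilon+\alpha\le1$.

**The Upper Bound.** Define
$$\kappa=1+\frac{H\epsilon}{\alpha},\qquad \Gamma=\begin{cases}\kappa,&k=1,\\(\kappa H)^{(k+1)/2},&k\ge2.\end{cases}$$

**Theorem 1.2.** Under Assumption 1.1, with probability at least $1-\delta$, Algorithm 1 returns a deterministic policy with suboptimality at most $2H\epsilon+\alpha$. Its sample complexity is
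$$\widetilde O_k\left(\Gamma H^2\left(\frac{d^{k-1/2}}{\alpha^2}+\frac{\kappa\,d^k}{\alpha}\right)\right).$$

The best earlier guarantee that we know of is the main theorem of Du, Yang and Wang (2025). They write $\alpha=H(4\epsilon_{\rm stat}+2\epsilon_{\rm net})$ and use $\widetilde O_k(H^3d^k\epsilon_{\rm net}^{-k}\epsilon_{\rm stat}^{-2})$ samples. Since $\kappa H\le H/\alpha\le1/\epsilon_{\rm net}$, our bound in their parameters is at most
$$\widetilde O_k\Big((d^{-1/2}+H\epsilon+\alpha)\;d^k\,\epsilon_{\rm net}^{-(k+1)/2}\,\epsilon_{\rm stat}^{-2}\Big).$$
The comparison thus holds over their whole range of parameters. The factor $H^3$ disappears, which answers their question about the horizon. Moreover, when $\alpha\ge H\epsilon$ we have $\kappa\le2$, and the exponent of $1/\alpha$ no longer depends on $k$.

The improvement has three sources.

1. We test candidates on groups of similar episodes. Similarity is measured relative to the current confidence set, so for bounded $\kappa$ the number of groups is only logarithmic in $1/\alpha$.
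2. A weighted Bellman test makes the squared Bellman residuals telescope along a trajectory. We therefore pay for the variance once per episode, and not once per level.
3. A feature vector of norm at most one is small on most supports. If returns are large, most supports cannot explain them and are discarded together. If returns are small, so is their variance. Balancing these cases saves the factor $\sqrt d$.

**The Hardness Result.** The exponent $k-1/2$ cannot be lowered.

**Theorem 1.3.** For every $k\ge1$, there are constants $c_k,C_k>0$ such that the following holds. Let
$$d\ge C_k,\qquad H\ge C_k\log^3d,\qquad 0<\alpha\le\frac{c_k}{\sqrt d\,\log^4d}.$$
Suppose an algorithm returns a policy with suboptimality at most $\alpha$, with probability at least $0.9$, on every instance satisfying Assumption 1.1 with $\epsilon=0$. Then its sample complexity is at least
$$\frac{c_k\,H^2d^{k-1/2}}{\alpha^2\log^{14}d}.$$
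This remains true if the transitions are deterministic and known.

An instance with $\epsilon=0$ satisfies Assumption 1.1 for every $\epsilon$. After a constant change in $\alpha$, Theorem 1.3 therefore applies to the target $2H\epsilon+\alpha$ whenever $H\epsilon\le\alpha$. For such $\epsilon$, and in the range of Theorem 1.3, the bounds are as follows, up to logarithms and factors depending on $k$.

| Result | Samples |
|---|---|
| Du, Yang and Wang (2025) | $H^{k+5}\,d^k/\alpha^{k+2}$ |
| Theorem 1.2, $k\ge2$ | $H^{(k+5)/2}\,d^{k-1/2}/\alpha^2$ |
| Theorem 1.2, $k=1$ | $H^2\,d^{1/2}/\alpha^2$ |
| Theorem 1.3 (lower bound) | $H^2\,d^{k-1/2}/\alpha^2$ |

### 1.2 Related Work

Optimistic elimination by average Bellman error is due to Jiang et al. (2017). From Du, Yang and Wang (2025) we take two further ideas: each level keeps its own candidate set, and optimism at the next level justifies a one-sided Bellman test. We apply optimism separately at each state, as in Wen and Van Roy (2013). Charging each residual to the highest bidder is reminiscent of the economy of agents of Baum (1999). Amortila et al. (2024) control misspecification in RL under coverability, which we do not assume.

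Our grouping rule combines the polytope approximation of Dudley (1974) with the maximum-volume argument behind barycentric spanners (Awerbuch and Kleinberg, 2008). The telescoping of squared residuals plays the role that the law of total variance has in tabular RL (Azar et al., 2017). Our concentration bound uses an elementary inequality from Cesa-Bianchi et al. (2007).

Exponential lower bounds for dense linear $Q^*$ were proved by Weisz et al. (2021), Wang et al. (2021) and Weisz et al. (2022). We follow their scheme, in which the learner repeatedly guesses a secret while the information about it decays. Our construction reaches the exact exponent for sparse parameters by changing the encoding of the secret from level to level.

## 2 Preliminaries

We write $[n]=\{0,\dots,n-1\}$ and $u^+=\max(u,0)$. Norms are Euclidean. The notation $O(\cdot)$ hides absolute constants, and a subscript $k$ allows dependence on $k$. A tilde also hides powers of $\log(dH/(\alpha\delta))$. For $S\subseteq[d]$, the vector $\phi_S$ is the restriction of $\phi$ to the coordinates in $S$.

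### 2.1 Reinforcement Learning

A Markov decision process (MDP) has disjoint state sets $\mathcal S_h$ for $h\in[H]$, a finite action set and a fixed initial state $s_0$. An action at level $h$ produces a random reward $r_h\ge0$ and a random state at the next level. Rewards satisfy $\sum_hr_h\le1$ almost surely.

A policy $\pi$ maps states to actions. Its value functions are $V^\pi$ and $Q^\pi$, and the optimal ones are $V^*$ and $Q^*$. Values at level $H$ are zero. The suboptimality of $\pi$ is $V^*(s_0)-V^\pi(s_0)$.

**Interacting with an MDP.** In each episode, the learner selects a policy and observes one trajectory from $s_0$. An episode counts as $H$ samples. The sample complexity of an algorithm is the largest number of samples it may take.

## 3 Hardness Results

The hard instance hides a string $z\in Z=\{0,1\}^n$, where $2^n$ is of order $d^k$. The learner makes a sequence of guesses, and consecutive guesses must differ. Each change of guess has a price. The prices decay, so that the final reward reveals almost nothing about $z$. Proofs for this section are in Appendix A.

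### 3.1 A Sequence of Shrinking Distances

**Lemma 3.1.** Let $T=3n^2(n+1)$. There are functions $D_0,\dots,D_{T-1}:Z\times Z\to[0,n]$ with the following properties.

1. $D_\tau(z,z)=0$ for all $\tau$ and $z$. Also, $D_0(a,b)\ge1$ for $a\ne b$, and $D_{T-1}\le n2^{-n}$.
2. If $\tau\le T-2$ and $a\ne b$, then $D_\tau(a,z)\le D_\tau(a,b)+D_{\tau+1}(b,z)$ for all $z$.
3. For each $\tau$ there is a *pivot* $i(\tau)\in[n]$ such that, for every fixed $b$, the function $z\mapsto D_\tau(b,z)$ is a sum over $j\in[n]$ of nonnegative functions of $(z_{i(\tau)},z_j)$.

Property 2 makes guessing $z$ optimal. Property 3 gives sparsity. If we cut $z$ into $k$ pieces and attach the pivot bit to each piece, then $D_\tau(b,z)$ is linear in the one-hot encodings of these $k$ strings. Attaching the pivot only doubles the dimension.

### 3.2 Hardness Result for Sparse Features

**The Hard Instance.** Set
$$\ell=\Big\lfloor\log_2\frac{d-2}{2k}\Big\rfloor,\quad n=k\ell,\quad m=\Big\lfloor\frac HT\Big\rfloor,\quad v=\frac1{2\sqrt{kd}},\quad\lambda=2\alpha.$$
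For suitable $c_k$ and $C_k$, the hypotheses of Theorem 1.3 give
$$m\ge1,\qquad 2^n\ge10T,\qquad 4nT\lambda\le v.\tag{1}$$

The actions are $Z\cup\{\mathsf{skip}\}$. Block $g\in[m]$ consists of levels $gT,\dots,gT+T-1$. Every level has a waiting state and a sink, and $s_0$ is a waiting state. The transitions are deterministic.

- At the waiting state of level $gT$, with $g\in[m]$, an action $b\in Z$ is guess number $0$ of block $g$. Every other action at a waiting state leads to the next waiting state.
- For $1\le\tau\le T-1$, if guess number $\tau-1$ was $a$, the state is $(g,\tau,a)$. Here an action $b\in Z\setminus\{a\}$ is guess number $\tau$. The actions $a$ and $\mathsf{skip}$ count as the guess obtained by flipping the first bit of $a$.
- After guess number $T-1$, the process stays in the sinks.

Only guesses are rewarded. A guess with mean reward $\bar r$ pays $T^{-1}\mathrm{Bernoulli}(T\bar r)$, so the total reward is at most one. In the *reference MDP*, guess number $\tau$, equal to $b$ and made after guess $a$, has mean
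$$\bar r=v/T-\lambda D_{\tau-1}(a,b),\qquad\text{where }D_{-1}=0.$$

For $(g,z)\in[m]\times Z$, the MDP $\mathcal M_{g,z}$ changes these means in block $g$ only. For $\tau\le T-2$, it adds the bonus $\lambda\omega_\tau\mathbf 1[b=z]$, where
$$\omega_\tau=\min_{b'\ne z}\big(D_\tau(z,b')+D_{\tau+1}(b',z)\big)\in[0,2n].$$
For $\tau=T-1$, it subtracts $\lambda D_{T-1}(b,z)$. By (1), all Bernoulli parameters lie in $[v/2,3v/2]\subseteq(0,3/4]$.

**Lemma 3.2.** There is a single feature map with $\|\phi\|\le1$ for which every $\mathcal M_{g,z}$ satisfies Assumption 1.1 with $\epsilon=0$. In $\mathcal M_{g,z}$, a policy that does not guess $z$ in block $g$ has suboptimality at least $2\alpha$.

**The Lower Bound.** There are $m2^n=\widetilde\Omega_k(Hd^k)$ possible secrets. An episode tries at most $T$ of them. Recognizing the correct one takes $\widetilde\Omega_k(v/\alpha^2)$ tries, and $v$ is of order $d^{-1/2}$. Appendix A.3 turns this count into a proof of Theorem 1.3.

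## 4 Main Algorithm

**Overview.** A *support* is a $k$-element subset of $[d]$. Set
$$N=\binom dk,\qquad\xi=\frac{\alpha}{16H\sqrt k},\qquad\bar\epsilon=\epsilon+\frac{\alpha}{16H},\qquad\gamma=\frac1{64\kappa H}.$$
Note that $H\bar\epsilon\le\kappa\alpha$. For $k\ge2$, let $\Theta$ be the set of points of $\xi\mathbb Z^k$ in the unit ball. For $k=1$, let $\Theta=\{-1,1\}$.

For each $h$, there are a support $S_h^*$ and a point $\hat\theta_h\in\Theta$ such that
$$|\langle\phi_{S_h^*}(s,a),\hat\theta_h\rangle-Q^*(s,a)|\le\bar\epsilon\qquad\text{for all }s\in\mathcal S_h\text{ and all }a.\tag{2}$$
This is immediate for $k=1$. For $k\ge2$, round the coordinates of $\theta_h^*$ toward zero.

The algorithm keeps a set $\mathcal C_{h,S}\subseteq\Theta$ for each level and support. At every state, the candidate with the largest prediction chooses the action, and its support is *in charge* of that step. Each pair $(h,S)$ sorts its steps into groups by the following rule.

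**Lemma 4.1 (Labelling rule).** Consider a finite sequence $(C_i,x_i,\theta_i)$ in which $\Theta\supseteq C_1\supseteq C_2\supseteq\cdots$ are nonempty, $x_i\in\mathbb R^k$, and $\theta_i$ maximizes $\langle x_i,\cdot\rangle$ over $C_i$. There is a rule that assigns to index $i$ a label and a number $e_i\ge0$, using only the first $i$ triples, with the following properties.

1. At most $M$ labels are used. Here $M=2$ for $k=1$, and $M=O_k(\gamma^{-(k+1)/2}\log(2/\xi))$ for $k\ge2$.
2. If $i\le i'$ have the same label, then $0\le\langle x_i,\theta_i-\theta_{i'}\rangle\le e_i$.
3. The indices split into at most $M$ intervals. For each interval $I$, some $c_I\in\operatorname{conv}(C_{\max I})$ satisfies $e_i\le\gamma\langle x_i,\theta_i-c_I\rangle$ for all $i\in I$.

Let $J=1+\lfloor\log_2N\rfloor$ and $\sigma=\sqrt{k/d}+\kappa\alpha$. For a large absolute constant $c_0$, let $K$ be the least positive integer with
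$$K\ge\frac{c_0J^2HNML\sigma}{\alpha^2},\qquad\text{where }L=\ln\frac{96HK^2}{\delta}.\tag{3}$$
Put $\operatorname{dev}(y)=2\sqrt{Ly}+6L$. Let $\mu_h=2\bar\epsilon$ for $h<H-1$, and let $\mu_{H-1}=\bar\epsilon$.

---

**Algorithm 1: Optimistic elimination with grouped tests**

Start with $\mathcal C_{h,S}=\Theta$ for all $h$ and $S$. For $t=1,\dots,K$, perform Steps 1–3. We write $\mathcal C^t_{h,S}$ for the set at the start of episode $t$.

1. **Act.** If all sets at some level are empty, stop and return any policy. Otherwise play the following policy $\pi^t$. At $s\in\mathcal S_h$, it maximizes $\langle\phi_S(s,a),\theta\rangle$ over $a$, $S$ and $\theta\in\mathcal C_{h,S}^t$, with a fixed rule for ties, and takes the maximizing action.

   Let $(a_h^t,S_h^t,\theta_h^t)$ be the maximizer at the visited state $s_h^t$. Record
$$x_h^t=\phi_{S_h^t}(s_h^t,a_h^t),\quad u_h^t=\langle x_h^t,\theta_h^t\rangle,\quad u_H^t=0,\quad R_h^t=\sum_{j\ge h}r_j^t.$$

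2. **Label.** Each pair $(h,S)$ runs its own copy of the labelling rule. For each $h$, give $(\mathcal C^t_{h,S_h^t},x_h^t,\theta_h^t)$ to the copy of $(h,S_h^t)$. It returns a label and a number $e_h^t$. Let $\mathcal T_{h,S}$ denote the set of episodes $\tau$ with $S_h^\tau=S$.

3. **Eliminate.** For every $h$ and $S$, remove from $\mathcal C_{h,S}$ each $\theta$ that fails one of these tests.

   *Bellman tests.* Let $G$ be the set of episodes of $\mathcal T_{h,S}\cap[1,t]$ with a given label. Use either the weights $w^\tau=1$ or the weights $w^\tau=(u_h^\tau)^+$. With $X_\tau=w^\tau(\langle x_h^\tau,\theta\rangle-r_h^\tau-u_{h+1}^\tau)$, require
$$\sum_{\tau\in G}(X_\tau-\mu_h)\le\operatorname{dev}\Big(\sum_{\tau\in G}X_\tau^2\Big).\tag{B}$$

   *Return tests.* For each $1\le t_0\le t$, let $G$ be either $[t_0,t]$ or $[t_0,t]\cap\mathcal T_{h,S}$. Require
$$\sum_{\tau\in G}\big(R_h^\tau-\langle\phi_S(s_h^\tau,a_h^\tau),\theta\rangle-\bar\epsilon\big)\le\operatorname{dev}\Big(\sum_{\tau\in G}R_h^\tau\Big).\tag{R}$$

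**Output.** Draw $m_1=\lceil8\kappa\ln(4/\delta)\rceil$ policies independently and uniformly from $\pi^1,\dots,\pi^K$. Run each for $m_2=\lceil32\alpha^{-2}\ln(8m_1/\delta)\rceil$ episodes, and return the one with the largest average return.

---

We now state the steps of the analysis. Their proofs are in Appendix B.

**Sample Complexity.** The algorithm takes at most $H(K+m_1m_2)$ samples. We have $N\sigma=O_k(d^{k-1/2}+\kappa\alpha d^k)$, $M=\widetilde O_k(\Gamma)$ and $\kappa\le\Gamma$. Together with (3), this gives the sample bound of Theorem 1.2.

**Suboptimality of the Returned Policy.** First, the tests preserve the correct candidates.

**Lemma 4.2.** With probability at least $1-\delta/4$, no $\hat\theta_h$ is ever removed from $\mathcal C_{h,S_h^*}$.

Call this event $E$. On $E$, all $K$ episodes are played, and (2) gives
$$u_h^t\ge V^*(s_h^t)-\bar\epsilon\ge-\bar\epsilon.\tag{4}$$
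Define the Bellman residuals $\Delta_h^t=u_h^t-r_h^t-u_{h+1}^t\in[-3,2]$. Let
$$W_{h,S}=\sum_{t\in\mathcal T_{h,S}}(\Delta_h^t)^2,\qquad Y_{h,S}=\sum_{t\in\mathcal T_{h,S}}R_h^t.$$
The statistical error of the tests is measured by
$$P_h=\sum_S\Big(\sqrt{ML\,(W_{h,S}+Y_{h,S}/H)}+ML\Big),\qquad P=\sum_hP_h.$$
Finally, define the nonnegative quantities
$$\Lambda_h=K\mu_h+2\sum_{t=1}^Ke_h^t+12P_h,\qquad\Lambda=K\bar\epsilon+\sum_h\Lambda_h.$$

The Bellman tests bound the residuals of the candidates that were actually used.

**Lemma 4.3.** On $E$, for all $h$ and all $\tau\le K$,
$$\sum_{t\le\tau}\Delta_h^t\le\Lambda_h\qquad\text{and}\qquad\sum_{t\le\tau}(u_h^t)^+\Delta_h^t\le\Lambda_h.$$

The return tests show that, up to statistical error, the numbers $e_h^t$ add up to a small fraction of $\Lambda$. They can therefore be absorbed.

**Lemma 4.4.** On $E$,
$$\sum_{t=1}^K\big(V^*(s_0)-R_0^t\big)\le\Lambda\le K(2H\epsilon+\alpha/4)+30P.$$

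The last lemma contains the saving of $\sqrt d$, through the factor $\sigma$.

**Lemma 4.5.** Let $B=J^2HNML$. On $E$, we have $P=O(\sqrt{BK\sigma}+B)$.

*Proof of Theorem 1.2.* By the Azuma–Hoeffding inequality, $\sum_t(R_0^t-V^{\pi^t}(s_0))\le\sqrt{KL}$ except with probability $e^{-2L}\le\delta/4$. Assume this bound and $E$.

We have $\sigma\ge\alpha$. We also have $N\sigma\ge1$, because $N\ge d/k$. So (3) and Lemma 4.5 give $30P+\sqrt{KL}\le K\alpha/4$ when $c_0$ is large enough. By Lemma 4.4, the average suboptimality of $\pi^1,\dots,\pi^K$ is at most $2H\epsilon+\alpha/2$.

By Markov's inequality, the fraction of these policies with suboptimality at most $2H\epsilon+3\alpha/4$ is at least
$$\frac{\alpha/4}{2H\epsilon+3\alpha/4}\ge\frac1{8\kappa}.$$
One of them is drawn except with probability $\delta/4$. By Hoeffding's inequality, all $m_1$ value estimates are accurate to $\alpha/8$ except with probability $\delta/4$. The returned policy then has suboptimality at most $2H\epsilon+\alpha$. The four failure probabilities sum to at most $\delta$. ∎

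**Implications.** Taking $\alpha=H\epsilon$ gives the following guarantee.

**Corollary 4.6.** If $0<\epsilon\le1/(3H)$, then a policy with suboptimality at most $3H\epsilon$ can be found, with probability at least $1-\delta$, from
$$\widetilde O_k\Big(H^{(k+1)/2}\big(d^{k-1/2}\epsilon^{-2}+Hd^k\epsilon^{-1}\big)\Big)$$
samples.

The corresponding bound of Du, Yang and Wang (2025) is $\widetilde O_k(H^3d^k\epsilon^{-k-2})$.

## 5 Conclusion

For constant sparsity and small $\alpha\ge H\epsilon$, the sample complexity of reaching suboptimality $2H\epsilon+\alpha$ scales as $d^{k-1/2}/\alpha^2$, up to logarithms and a polynomial in $H$.

Some gaps remain. For $k\ge2$, our upper and lower bounds differ by $H^{(k+1)/2}$. We have not shown that the dependence on $\kappa$ is optimal. Nor have we shown that the term $d^k/\alpha$, which dominates at low accuracy, is necessary. Finally, the hard instance has on the order of $d^k$ actions and uses different parameters at different levels. It does not settle the problem for few actions or for a parameter shared by all levels.

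## References

- P. Amortila, T. Cao and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT, 2024.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.
- M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- E. B. Baum. Toward a model of intelligence as an economy of agents. *Machine Learning*, 1999.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- J. Dong and L. F. Yang. Does sparsity help in learning misspecified linear bandits? ICML, 2023. arXiv:2303.16998.
- A. Y. Du, L. F. Yang and R. Wang. Misspecified $Q$-learning with sparse linear function approximation: Tight bounds on approximation error. ICLR, 2025. arXiv:2407.13622.
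- S. S. Du, S. M. Kakade, R. Wang and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 1974.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- Y. Wang, R. Wang and S. M. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. NeurIPS, 2021. arXiv:2103.12690.
- G. Weisz, P. Amortila and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021. arXiv:2010.01374.
- G. Weisz, C. Szepesvári and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022. arXiv:2110.02195.
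- Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. NeurIPS, 2013.

## A Proofs in Section 3

### A.1 Proof of Lemma 3.1

Let $\chi_j(a,z)=\mathbf 1[a_j\ne z_j]$. For $0\le i\le n$, put
$$A_i=2n\sum_{j<i}\chi_j+4n\sum_{j\ge i}\chi_j.$$
For $i\in[n]$ and $0\le s\le3n$, put
$$F_{i,s}=\Big(A_i-\sum_j\chi_j-s\chi_i\Big)+\sum_j\max(\chi_i,\chi_j).$$
Inside the parentheses, every $\chi_j$ has a coefficient in $[0,4n-1]$. So $F_{i,s}$ is a nonnegative combination of pseudometrics, and $F_{i,s}\le4n^2$. Since $\chi_j\le\max(\chi_i,\chi_j)\le\chi_i+\chi_j$, we have
$$F_{i,0}\ge A_i,\qquad F_{i,3n}\le A_i-2n\chi_i=A_{i+1},\qquad A_n=A_0/2.\tag{5}$$

We claim that for $a\ne b$ and $s<3n$,
$$F_{i,s}(a,z)\le F_{i,s}(a,b)+F_{i,s+1}(b,z).\tag{6}$$
Note that $F_{i,s+1}=F_{i,s}-\chi_i$. If $b_i=z_i$, then (6) is the triangle inequality. If $b_i\ne z_i$, choose $j$ with $a_j\ne b_j$. The term $\max(\chi_i,\chi_j)$ equals one at both $(a,b)$ and $(b,z)$, and it is at most one at $(a,z)$. Its triangle inequality thus has slack at least one. Adding the triangle inequalities of the other terms proves (6).

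List the $T$ triples $(p,i,s)\in[n+1]\times[n]\times[3n]$ in lexicographic order. For the triple in position $\tau\in[T]$, set
$$D_\tau=2^{-p}F_{i,s}/(4n),\qquad i(\tau)=i.$$
The range $[0,n]$ and Properties 1 and 3 follow from the definition and from $F_{0,0}\ge A_0$.

For $\tau\le T-2$, we have $D_{\tau+1}\ge2^{-p}F_{i,s+1}/(4n)$. This is an equality if $s<3n-1$, and it follows from (5) if $s=3n-1$. Property 2 now follows from (6). ∎

### A.2 Proof of Lemma 3.2

**Optimal values.** We claim that in block $g$ of $\mathcal M_{g,z}$, guess number $\tau$, equal to $b$ and made after $a$, has
$$Q^*=(1-\tau/T)v-\lambda D_{\tau-1}(a,b)-\lambda D_\tau(b,z).\tag{7}$$
For $\tau=T-1$, this is the mean reward. Suppose that (7) holds for $\tau+1$. Then
$$V^*(g,\tau+1,b)=\Big(1-\frac{\tau+1}T\Big)v-\lambda\min_{b'\ne b}\big(D_\tau(b,b')+D_{\tau+1}(b',z)\big).$$
If $b\ne z$, Lemma 3.1 shows that the minimum is $D_\tau(b,z)$, attained at $b'=z$. If $b=z$, the minimum is $\omega_\tau$, and the bonus cancels it. In both cases, adding the mean reward gives (7).

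A pass through a block that collects no bonus has mean return at most $v-\lambda$, because guess number $1$ costs at least $\lambda$. Never entering a block gives return $0\le v-\lambda$. By (7), the optimal value is $v$. This proves the claim about suboptimality.

**Features.** Let $Q^-$ be the optimal $Q$-function of the reference MDP. Let $Q^+$ equal $v$ on the state-action pairs that continue waiting, and equal $Q^-$ elsewhere. Both functions take values in $[0,v]$. They are the first two coordinates of $\phi$.

In $\mathcal M_{g,z}$, we have $Q^*=Q^+$ at levels before block $g$, and $Q^*=Q^-$ at levels after it. A standard basis vector therefore realizes $Q^*$ at those levels.

Now fix a state-action pair at level $gT+\tau$, and view its $Q^*$-value in $\mathcal M_{g,z}$ as a function of $z$. This function has the form $c-\lambda D_\tau(b,z)$ if the action is a guess, and it is a constant $c$ otherwise. In both cases $c\in[0,v]$.

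Cut $z$ into pieces $z^{(0)},\dots,z^{(k-1)}\in\{0,1\}^\ell$. By Property 3 of Lemma 3.1, and because $\lambda n\le v$, the function can be written as
$$\sum_{q\in[k]}f_q\big(z^{(q)},z_{i(\tau)}\big),\qquad|f_q|\le v.$$
We set $f_q=0$ on arguments that cannot occur. For each $(q,y,p)\in[k]\times\{0,1\}^\ell\times\{0,1\}$, give this state-action pair the feature $\sqrt k\,f_q(y,p)$. This definition depends only on the level and the pair. All remaining entries of $\phi$ are zero.

We have used $2+2k2^\ell\le d$ coordinates, and $\|\phi\|^2\le dkv^2\le1$. The unit vector with entries $1/\sqrt k$ at the $k$ coordinates $(q,z^{(q)},z_{i(\tau)})$ realizes $Q^*$ at level $gT+\tau$. ∎

### A.3 Proof of Theorem 1.3

Suppose the algorithm uses at most $K$ episodes. Let $\mathbb P_0$ and $\mathbb P_{g,z}$ be the laws of its observations and output in the reference MDP and in $\mathcal M_{g,z}$. Let $E_{g,z}$ be the event that the output policy guesses $z$ in block $g$.

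Lemma 3.2 gives $\mathbb P_{g,z}(E_{g,z})\ge0.9$. A policy makes at most $T$ guesses, so $\sum_{g,z}\mathbb P_0(E_{g,z})\le T$.

For $p,p'\in[v/2,3v/2]$,
$$\mathrm{KL}\big(\mathrm{Bernoulli}(p)\,\|\,\mathrm{Bernoulli}(p')\big)\le\frac{(p-p')^2}{p'(1-p')}\le\frac{8(p-p')^2}v.$$
Consider one episode. Each of its at most $T-1$ non-final guesses has a changed Bernoulli parameter in at most one $\mathcal M_{g,z}$, and the change is at most $2nT\lambda$. The final guess has a changed parameter in at most $2^n$ instances, and each change is at most $nT\lambda2^{-n}$. The squared changes therefore sum to at most $4n^2T^3\lambda^2$. By the chain rule,
$$\sum_{g,z}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{g,z})\le\frac{32n^2T^3\lambda^2K}v.$$

Apply Pinsker's inequality, average over the $m2^n$ instances, and use Jensen's inequality. This gives
$$0.9\le\frac T{m2^n}+\sqrt{\frac{16n^2T^3\lambda^2K}{vm2^n}}.$$
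By (1), the first term is at most $0.1$. Hence
$$K\ge\frac{vm2^n}{100\,n^2T^3\alpha^2}.$$
Finally, $m\ge H/(2T)$, $2^n\ge((d-2)/(4k))^k$, $T\le6n^3$ and $n\le k\log_2d$. Multiplying by $H$ samples per episode proves the theorem. ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 4.1

For $k=1$, use $\theta_i$ as the label and set $e_i=0$. Take a single interval, with $c_I$ any point of the last set. Now let $k\ge2$, and put $\rho^2=\gamma/(4k(k+1))$.

**Epochs.** The first epoch starts at index $1$. Suppose an epoch starts with the set $C$, whose affine hull has dimension $j$. Choose a $j$-simplex of maximum volume with vertices $v_0,\dots,v_j\in C$. The epoch contains the subsequent indices $i$ for which $C_i$ still contains the vertices of a $j$-simplex with at least half that volume. The first index at which this fails starts a new epoch. If $j=0$, the epoch never ends.

For a nondegenerate $j$-simplex with vertices in $\Theta$, the quantity $j!\cdot\text{volume}$ lies in $[\xi^j,2^j]$. Indeed, it is the square root of the Gram determinant of $j$ vectors in $\xi\mathbb Z^k$, each of length at most two. Each new epoch either lowers the dimension or more than halves the maximum volume. There are therefore at most $(k+1)(1+k\log_2(2/\xi))$ epochs.

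**Coordinates within an epoch.** Let $\beta_0(\theta),\dots,\beta_j(\theta)$ be the barycentric coordinates of $\theta\in C$. Replacing $v_l$ by $\theta$ multiplies the volume by $|\beta_l(\theta)|$, so $|\beta_l(\theta)|\le1$. Define the following vectors, padded with zeros to length $k$:
$$y(\theta)=k^{-1/2}\big(\beta_l(\theta)\big)_{l=1}^j,\qquad g_i=k^{1/2}\big(\langle x_i,v_l-v_0\rangle\big)_{l=1}^j.$$
For $\theta,\theta'\in C$, we have $\|y(\theta)\|\le1$ and $\langle x_i,\theta-\theta'\rangle=\langle g_i,y(\theta)-y(\theta')\rangle$. Put
$$\omega_i=\max_{\theta,\theta'\in C}\langle x_i,\theta-\theta'\rangle,\qquad e_i=k\rho^2\omega_i.$$
Then $\|g_i\|\le k\omega_i$.

**Labels and Property 1.** Fix a maximal $\rho$-separated subset of the sphere of radius two in $\mathbb R^k$. It is a $\rho$-net. Comparing volumes in a spherical shell shows that it has at most $2k(1+4/\rho)^{k-1}$ points.

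Write $y_i=y(\theta_i)$ and $\hat g_i=g_i/\|g_i\|$. If $g_i=0$, let $\hat g_i$ be a fixed unit vector. The ray from $y_i$ in direction $\hat g_i$ meets the sphere at $p_i=y_i+s_i\hat g_i$, where $s_i\ge1$. Let $q_i$ be a nearest net point to $p_i$. The label of $i$ is
$$\Big(\text{epoch},\ q_i,\ \big\lfloor\|q_i-y_i\|^2/\rho^2\big\rfloor\Big).$$
Since $\|q_i-y_i\|\le3$, Property 1 holds with
$$M=\Big\lceil(k+1)\big(1+k\log_2(2/\xi)\big)\cdot2k(1+4/\rho)^{k-1}\cdot(1+9/\rho^2)\Big\rceil.$$

**Property 2.** Let $i\le i'$ have the same label. The lower bound holds because $\theta_{i'}\in C_i$. For the upper bound, write $q=q_i=q_{i'}$ and $\zeta=y_i-y_{i'}$. Then
$$\begin{aligned}\rho^2&\ge\|q-y_{i'}\|^2-\|q-y_i\|^2\\&=2s_i\langle\hat g_i,\zeta\rangle+2\langle q-p_i,\zeta\rangle+\|\zeta\|^2\\&\ge2s_i\langle\hat g_i,\zeta\rangle-\rho^2.\end{aligned}$$
So $\langle\hat g_i,\zeta\rangle\le\rho^2$, and hence $\langle x_i,\theta_i-\theta_{i'}\rangle\le\|g_i\|\rho^2\le e_i$.

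**Property 3.** The intervals are the epochs. The last set of an epoch $I$ contains the vertices $v'_0,\dots,v'_j$ of a simplex with at least half the maximum volume in $C$. Let $c_I$ be their average.

By the replacement argument above, the barycentric coordinates $\beta_l'(\theta)$ of any $\theta\in C$ with respect to this simplex lie in $[-2,2]$. For $i\in I$, each $\langle x_i,\theta_i-v_l'\rangle$ is nonnegative, because $v'_l\in C_i$. Barycentric coordinates sum to one, so for $\theta,\theta'\in C$,
$$\langle x_i,\theta-\theta'\rangle=\sum_{l=0}^j\big(\beta'_l(\theta')-\beta'_l(\theta)\big)\langle x_i,\theta_i-v'_l\rangle\le4(j+1)\langle x_i,\theta_i-c_I\rangle.$$
Thus $e_i\le4k(k+1)\rho^2\langle x_i,\theta_i-c_I\rangle=\gamma\langle x_i,\theta_i-c_I\rangle$. ∎

### B.2 Proof of Lemma 4.2

**Lemma B.1 (Deviation bound).** Let $(\mathcal G_t)$ be a filtration. Suppose that $X_t$ is $\mathcal G_{t+1}$-measurable with $|X_t|\le3$, that $b_t$ is $\mathcal G_t$-measurable, and that $\mathbb E[X_t\mid\mathcal G_t]\le b_t$. With probability at least $1-6Ke^{-L}$, for all $\tau\le K$,
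$$\sum_{t\le\tau}(X_t-b_t)\le\operatorname{dev}\Big(\sum_{t\le\tau}X_t^2\Big).$$

*Proof.* Write $W_\tau=\sum_{t\le\tau}X_t^2$. We have $e^{x-x^2}\le1+x$ for $x\ge-1/2$. Hence, for each integer $j\ge6$,
$$\exp\Big(j^{-1}\sum_{t\le\tau}(X_t-b_t)-j^{-2}W_\tau\Big)$$
is a nonnegative supermartingale starting at one. Apply Ville's inequality and a union bound. With the stated probability, $\sum_{t\le\tau}(X_t-b_t)\le W_\tau/j+Lj$ for all $\tau\le K$ and all $6\le j\le6K$.

Take $j=\max(6,\lceil\sqrt{W_\tau/L}\rceil)$. This is at most $6K$, since $W_\tau\le9K$ and $L\ge1$. ∎

*Proof of Lemma 4.2.* Let $A_t$ be the event that episode $t$ starts with $\hat\theta_h\in\mathcal C^t_{h,S_h^*}$ for all $h$. Fix $h$, and let $\mathcal G_t$ be the history up to and including the choice of $a_h^t$. This history determines $A_t$, the support $S_h^t$, the label at level $h$, and both weights. The weights lie in $[0,1]$.

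On $A_t$, inequality (2) gives $u_{h+1}^t\ge V^*(s_{h+1}^t)-\bar\epsilon$ when $h<H-1$. When $h=H-1$, both $u_H^t$ and the next value are zero. The Bellman equation and (2) therefore give, on $A_t$,
$$\mathbb E\big[\langle\phi_{S_h^*}(s_h^t,a_h^t),\hat\theta_h\rangle-r_h^t-u_{h+1}^t\mid\mathcal G_t\big]\le\mu_h.$$
This bound is preserved when the expression is multiplied by either weight. Also,
$$\mathbb E[R_h^t\mid\mathcal G_t]=Q^{\pi^t}(s_h^t,a_h^t)\le\langle\phi_{S_h^*}(s_h^t,a_h^t),\hat\theta_h\rangle+\bar\epsilon,$$
and $(R_h^t)^2\le R_h^t$.

Number the labels of $(h,S_h^*)$ in order of first appearance, so that at most $K$ numbers occur. The tests of $\hat\theta_h$ then concern the partial sums of at most $2K$ sequences for (B) and $2K$ sequences for (R). In each sequence, set $X_t=b_t=0$ if $A_t$ fails or if $t$ is outside the tested set. Both conditions are $\mathcal G_t$-measurable.

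Lemma B.1 applies to all these sequences at all levels, with total failure probability at most $24HK^2e^{-L}=\delta/4$. Outside the failure event, $A_1,\dots,A_t$ imply that every $\hat\theta_h$ passes its tests after episode $t$. The lemma follows by induction on $t$. ∎

### B.3 Proof of Lemma 4.3

Fix $h$, $\tau$ and one of the two weight sequences. Let $G\ne\emptyset$ consist of the episodes of $\mathcal T_{h,S}\cap[1,\tau]$ with a given label. Put $t'=\max G$ and $G'=G\setminus\{t'\}$. The candidate $\theta_h^{t'}$ survived until episode $t'$, so it satisfies (B) on $G'$.

For $t\in G'$, let $\eta_t=\langle x_h^t,\theta_h^t-\theta_h^{t'}\rangle$. Lemma 4.1 and the norm bounds give $0\le\eta_t\le\min(2,e_h^t)$. The variables in the test are $X_t=w^t(\Delta_h^t-\eta_t)$, so $X_t^2\le2(\Delta_h^t)^2+4e_h^t$. Using $4\sqrt{Ly}\le y+4L$, we obtain
$$\operatorname{dev}\Big(\sum_{G'}X_t^2\Big)\le3\sqrt{L\sum_G(\Delta_h^t)^2}+\sum_Ge_h^t+10L.$$
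We have $w^t\Delta_h^t\le X_t+e_h^t$ on $G'$, and $w^{t'}\Delta_h^{t'}\le2\le2L$. Therefore
$$\sum_Gw^t\Delta_h^t\le|G|\mu_h+2\sum_Ge_h^t+3\sqrt{L\sum_G(\Delta_h^t)^2}+12L.$$

Sum over the at most $M$ labels of $(h,S)$. By Cauchy–Schwarz, the last two terms contribute at most $3\sqrt{MLW_{h,S}}+12ML$. Summing over $S$ gives the bound $\Lambda_h$. ∎

### B.4 Proof of Lemma 4.4

Let $U_h=\sum_t(u_h^t-R_h^t)$. By telescoping, $U_h=\sum_{j\ge h}\sum_t\Delta_j^t$. Lemma 4.3 thus gives
$$U_h+K\bar\epsilon\le\Lambda.\tag{8}$$
Taking $h=0$ and using (4) proves the first inequality of the lemma.

Fix $(h,S)$. Let $I\subseteq\mathcal T_{h,S}$ be the episodes of one interval from Property 3 of Lemma 4.1, and let $t'=\max I$. Every point of $\mathcal C^{t'}_{h,S}$ satisfies (R) on $I\setminus\{t'\}$. This test is affine in $\theta$, so $c_I$ satisfies it too. Including episode $t'$ adds at most two, and hence
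$$\sum_{t\in I}\big(R_h^t-\langle x_h^t,c_I\rangle-\bar\epsilon\big)\le2\sqrt{L\sum_{t\in I}R_h^t}+8L.$$
Since $e_h^t\le\gamma(u_h^t-\langle x_h^t,c_I\rangle)$ on $I$,
$$\sum_{t\in I}e_h^t\le\gamma\sum_{t\in I}(u_h^t-R_h^t+\bar\epsilon)+2\gamma\sqrt{L\sum_{t\in I}R_h^t}+8L.$$

Sum over the at most $M$ intervals, and then over $S$. Cauchy–Schwarz, the bound $\gamma\le H^{-1/2}$ and (8) give
$$\sum_te_h^t\le\gamma(U_h+K\bar\epsilon)+8P_h\le\gamma\Lambda+8P_h.$$
Now $\bar\epsilon+\sum_h\mu_h=2H\bar\epsilon$. The definition of $\Lambda$ therefore yields
$$\Lambda\le2HK\bar\epsilon+2\gamma H\Lambda+28P.$$
Using $2\gamma H=1/(32\kappa)$ and $H\bar\epsilon\le\kappa\alpha$, we conclude that
$$\Lambda\le\Big(1+\frac1{16\kappa}\Big)(2HK\bar\epsilon+28P)\le2HK\bar\epsilon+\frac{K\alpha}8+30P.$$
Finally, $2H\bar\epsilon=2H\epsilon+\alpha/8$. ∎

### B.5 Proof of Lemma 4.5

Call $S$ *alive* at $(h,t)$ if $\mathcal C_{h,S}^t\ne\emptyset$. Let $n$ be one of the $J$ powers of two in $[1,N]$. Let $h_n(t)$ be the first level at which at least $n$ supports are alive in episode $t$. Set $h_n(t)=H$ if there is no such level.

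The candidate sets only shrink, so $h_n(t)$ is nondecreasing in $t$. With $R_H^t=0$, define
$$Y(n)=\sum_tR^t_{h_n(t)},\qquad W(n)=\sum_t\sum_{h\ge h_n(t)}(\Delta_h^t)^2.$$

**Step 1: returns are small while many supports are alive.** For $h<H$, the set $I_h=\{t:h_n(t)=h\}$ is an interval. Suppose it is nonempty. At least $n$ supports are alive at $(h,\max I_h)$. Each has a candidate of norm at most one that satisfies (R) on $I_h\setminus\{\max I_h\}$.

Since $\operatorname{dev}(y)\le y/2+8L$, each of these supports satisfies
$$\sum_{t\in I_h}R_h^t\le2\sum_{t\in I_h}\big(\|\phi_S(s_h^t,a_h^t)\|+\bar\epsilon\big)+17L.\tag{9}$$
Each coordinate belongs to $Nk/d$ supports. So for any $\phi$ with $\|\phi\|\le1$,
$$\sum_S\|\phi_S\|\le\sqrt{N\sum_S\|\phi_S\|^2}\le N\sqrt{k/d}.$$
Sum (9) over $n$ alive supports, and enlarge the right side to a sum over all supports. Then sum over $h$. The intervals $I_h$ are disjoint and $\bar\epsilon\le\kappa\alpha$, so
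$$nY(n)\le2NK\sigma+17HNL.\tag{10}$$

**Step 2: small returns imply small squared residuals.** Fix an episode and omit its index. Expanding the square gives
$$\Delta_h^2=(r_h+u_{h+1})^2-u_h^2+2u_h\Delta_h.$$
We have $(r_h+u_{h+1})^2\le u_{h+1}^2+3r_h$. By (4) and $|\Delta_h|\le3$, we also have $u_h\Delta_h\le u_h^+\Delta_h+3\bar\epsilon$. Hence
$$\Delta_h^2\le u_{h+1}^2-u_h^2+3r_h+2u_h^+\Delta_h+6\bar\epsilon.$$

Sum over $h\ge h_n(t)$. The terms $u_{h+1}^2-u_h^2$ telescope to a nonpositive number. Next sum over $t$. For fixed $h$, the set $\{t:h_n(t)\le h\}$ is an initial segment of the episodes, so Lemma 4.3 bounds the weighted residuals on it by $\Lambda_h$. This gives
$$W(n)\le3Y(n)+2\Lambda+6HK\bar\epsilon.\tag{11}$$
Lemma 4.4 gives $\Lambda\le2K\sigma+30P$. Also $H\bar\epsilon\le\sigma$, $HL\le P$ and $n\le N$. Combining these facts with (10) and (11), we get
$$n\big(W(n)+Y(n)\big)=O\big(N(K\sigma+P)\big).\tag{12}$$

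**Step 3: summing over supports.** At each level, rank the supports from $1$ to $N$ by the last episode in which they are alive, latest first. Break ties arbitrarily. Let $\mathcal Q_n$ be the set of pairs $(h,S)$ whose rank lies in $[n,2n)$. These sets partition all pairs, and $|\mathcal Q_n|\le nH$.

Suppose that $(h,S)\in\mathcal Q_n$ and $t\in\mathcal T_{h,S}$. Then $S$ is alive at $(h,t)$, and so is every support ranked before it. Thus $h\ge h_n(t)$. Exactly one support is in charge of each step, and $R_h^t$ is nonincreasing in $h$. Therefore
$$\sum_{(h,S)\in\mathcal Q_n}W_{h,S}\le W(n),\qquad\sum_{(h,S)\in\mathcal Q_n}Y_{h,S}\le H\,Y(n).$$
Apply Cauchy–Schwarz within each $\mathcal Q_n$, and then (12):
$$P\le HNML+\sum_n\sqrt{nHML\big(W(n)+Y(n)\big)}=O\Big(B+\sqrt{B(K\sigma+P)}\Big).$$
Solving this inequality for $P$ gives $P=O(B+\sqrt{BK\sigma})$. ∎
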